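\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{A Simpler Proof of the Incompatibility of Weighted PROPX and Pareto Optimality for Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted proportionality up to any item (PROPX) asks that an agent be within her share of the total cost once any one of her chores is set aside. Aziz and Li (2026) showed that, for strictly positive additive costs and suitable unequal shares, this can conflict with Pareto optimality. They gave one counterexample with two agents and four chores, and another with $n\geq3$ agents and $n+1$ chores. We prove both theorems, for all the shares they cover, by one counting argument on a one-parameter variant of their instances. The argument needs neither an enumeration of bundles nor an exact description of the fair allocations. It applies to any $m>n\geq2$, where $m$ is the number of chores, whenever the shares satisfy $s_i<1/(m-1)$ for $i<n$ and $s_n<(m-n+1)/\max\{m,n+2\}$. We also give short direct proofs of their result that, under strictly positive costs, a counterexample needs at least $\max\{n+1,4\}$ chores.
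\end{abstract}

\section{Introduction}

Proportionality, which goes back to Steinhaus~\cite{Steinhaus}, limits each agent's burden to her share of the whole. The shares may differ, as they do between full-time and part-time members of a team. When chores cannot be split, a single heavy chore already puts proportionality out of reach, and the usual remedy is to disregard one chore in each bundle.

Proportionality up to one item (PROP1)~\cite{CFS} disregards an agent's costliest chore, and it can always be achieved together with Pareto optimality (PO)~\cite{AMS}. Proportionality up to any item (PROPX) disregards only her cheapest chore. For additive costs, PROPX allocations exist even with unequal shares~\cite{Moulin,LLW}, but all of them may be inefficient if zero costs are allowed~\cite{ALMWZ}. Aziz et al.~\cite{ALMWZ} left the following question unresolved.

\begin{quote}
\textit{If no agent finds any chore free, must some weighted PROPX allocation be Pareto optimal?}
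\end{quote}

Aziz and Li~\cite{AL} proved that the answer is no for every number $n\geq2$ of agents. For two agents, they exhibit a numerical instance and tabulate the possible bundles. For $n\geq3$, they build a separate family with $n$ free parameters, determine its weighted PROPX allocations, and improve on each. Two further arguments show that fewer chores would not suffice. We know of no other proof of these results. This paper gives a simpler one.

\subsection{Main Results}

All results concern strictly positive additive costs and positive shares. Theorem~\ref{thm:main} gives a counterexample with $n\geq2$ agents and $m>n$ chores whenever
\[
s_i<\frac1{m-1}\quad\text{for all } i<n,
\qquad
s_n<\frac{m-n+1}{\max\{m,n+2\}}.
\]
Setting $(n,m)=(2,4)$ gives Theorem~3.1 of~\cite{AL}. Setting $m=n+1$ gives Theorem~3.2 of~\cite{AL} on its entire range of shares.

The mechanism is due to Aziz and Li. Each agent but the last has a cheap chore of her own, and a heavy chore is passed to the last agent in exchange for lighter ones. For $m=n+1$, our instance is theirs up to scaling and a change of constants, and the improving trade is the same. The simplification has three parts.
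\begin{itemize}
\item \emph{One construction.} We give the last agent a cheap chore too, as soon as there are enough chores. The two-agent theorem then becomes a special case, and its separate instance and case table are no longer needed.
\item \emph{One parameter.} The strict gain goes to the agent who gives up the heavy chore. The last agent can then count that chore as exactly two ordinary ones, so comparing her costs amounts to counting. A single small $\varepsilon$ replaces the $n$ parameters and their admissible intervals.
\item \emph{No classification.} We measure the last agent's burden through the chores she does not hold. We therefore need no upper bound on the size of her bundle, and no proof that the other bundles are nonempty.
\end{itemize}

We also reprove the two compatibility results that make the counterexamples item-minimal. For $m\leq n$, handing back a single chore replaces the cycle decomposition in~\cite{AL} (Proposition~\ref{prop:few}). For two agents and three chores, we write down a suitable allocation (Proposition~\ref{prop:three}), whereas~\cite{AL} starts from the existence theorem of~\cite{LLW} and analyzes the possible Pareto improvements. None of our proofs uses an outside result.

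\subsection{Other Related Work}

Under strictly positive costs, Aziz et al.~\cite{ALMWZ} obtained PROPX and PO allocations for two agents with equal shares, and for lexicographic or bi-valued costs with arbitrary shares. They also showed that positive costs do not reconcile PROPX with fractional Pareto optimality.

\paragraph{Weighted Fairness}
Envy-freeness up to one item (EF1) also has a weighted form. For additive preferences it can be achieved in polynomial time, by Chakraborty et al.~\cite{CISZ} for goods and by Wu et al.~\cite{WZZ} for chores.

\paragraph{Fairness vs.\ Efficiency}
Mahara~\cite{Mahara} showed that additive chores always admit a weighted EF1 and PO allocation. Envy-freeness up to any item behaves more like weighted PROPX. It can conflict with PO even when all costs or values are positive, as shown by He and Tao~\cite{HT} for chores and by Mahabadi et al.~\cite{MRT} for goods.

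\section{Model and Solution Concepts}

An instance consists of agents $N=\{1,\ldots,n\}$ and a set $M$ of $m$ chores. Agent $i$ has a share $s_i>0$, with $\sum_{i\in N}s_i=1$, and a cost $c_i(e)>0$ for each chore $e$. Costs are additive, so $c_i(S)=\sum_{e\in S}c_i(e)$. An allocation $\bX=(X_1,\ldots,X_n)$ partitions $M$ into $n$ bundles, some of which may be empty. We follow the notation of~\cite{AL} and write $\WPROP_i=s_ic_i(M)$.

\begin{definition}[Weighted PROPX]
An allocation $\bX$ is weighted PROPX if $c_i(X_i\setminus\{e\})\leq\WPROP_i$ whenever $i\in N$ and $e\in X_i$.
\end{definition}

A bundle of at most one chore always passes this test.

\begin{definition}[PO]
An allocation $\bY$ dominates $\bX$ if $c_i(Y_i)\leq c_i(X_i)$ for all $i\in N$, with at least one strict inequality. An allocation that is not dominated is Pareto optimal (PO).
\end{definition}

Neither notion changes when an agent's costs are multiplied by a positive constant. Any counterexample can therefore be \emph{normalized} afterwards, so that $c_i(M)=1$ for all $i$.

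\section{Weighted PROPX and Pareto optimality}

We first prove the general incompatibility theorem, then read off the two theorems of~\cite{AL}, and finally turn to item-minimality.

\subsection{Any number of agents}

\begin{theorem}
\label{thm:main}
Let $m>n\geq2$, and let the positive shares $(s_1,\ldots,s_n)$ satisfy
\[
s_i<\frac1{m-1}\quad\text{for all } i<n,
\qquad
s_n<\frac{m-n+1}{\max\{m,n+2\}}.
\]
Then there are strictly positive additive costs on $m$ chores under which no weighted PROPX allocation is PO.
\end{theorem}

\begin{proof}
Let $M=\{a,b,p_1,\ldots,p_{m-2}\}$ and $0<\varepsilon<1$, and define the costs by
\[
\begin{array}{c|ccc}
\text{Agent } i & a & p_i & \text{every other chore}\\ \hline
i<n & 1+2\varepsilon & \varepsilon & 1\\
i=n & 2 & \varepsilon & 1
\end{array}
\]
(if $m=n+1$, there is no chore $p_n$ and that entry is unused). As $\varepsilon\to0$, the total $c_i(M)$ tends to $m-1$ for $i<n$, and to $\max\{m,n+2\}$ for $i=n$. Hence we can fix $\varepsilon$ so that
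\[
\WPROP_i<1\quad\text{for all } i<n,
\qquad
\WPROP_n<m-n+1.
\]

Let $\bX$ be weighted PROPX. When an agent sets aside a cheapest chore of her bundle, each remaining chore costs her at least $1$. So every agent $i<n$ holds at most one chore, and agent $n$ has at least $m-n\geq1$ chores remaining. If she held $a$, it would be among them, and they would cost her at least $m-n+1>\WPROP_n$. Thus $X_k=\{a\}$ for some $k<n$.

Let $I=\{i<n:X_i\neq\emptyset\}$. Form $\bY$ by giving $p_i$ to each $i\in I$, giving $b$ to agent $k$ as well, and giving everything else to agent $n$. Agent $k$'s cost falls from $1+2\varepsilon$ to $1+\varepsilon$. Every other agent $i<n$ stays empty or trades her one chore for her cheapest one. For agent $n$, the chores held by the others cost at most $|I|+1$ under $\bX$ and exactly $|I|+1$ under $\bY$, so her own cost does not rise. Therefore $\bY$ dominates $\bX$.
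\end{proof}

\subsection{Two agents}

The case $m=4$ of the next statement contains Theorem~3.1 of~\cite{AL}.

\begin{corollary}
\label{cor:two}
Let $n=2$, $m\geq4$ and $1/m<s_1<1/(m-1)$. Then weighted PROPX and PO are incompatible for some strictly positive additive costs on $m$ chores.
\end{corollary}

\begin{proof}
We have $s_2=1-s_1<(m-1)/m$, so Theorem~\ref{thm:main} applies.
\end{proof}

As an illustration, take $m=4$, $\varepsilon=1/10$ and the shares $(3/10,7/10)$ used in~\cite{AL}. After scaling by $10$, the chores $(a,b,p_1,p_2)$ cost $(12,10,1,10)$ to agent~$1$ and $(20,10,10,1)$ to agent~$2$. The first row is that of~\cite{AL}, reordered. The only weighted PROPX allocation is $(\{a\},\{b,p_1,p_2\})$, with costs $(12,21)$. It is dominated by $(\{b,p_1\},\{a,p_2\})$, with costs $(11,21)$.

\subsection{More than two agents}

The next statement combines Theorem~3.2 and Corollary~3.1 of~\cite{AL}.

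\begin{corollary}
\label{cor:many}
Let $n\geq3$, and let the positive shares satisfy $s_i<1/n$ for all $i<n$ and $1/n<s_n<2/(n+2)$. Then weighted PROPX and PO are incompatible for some strictly positive normalized additive costs on $n+1$ chores. In particular, this holds for the shares $s_1=\cdots=s_{n-1}=1/n-\delta$ and $s_n=1/n+(n-1)\delta$ whenever $0<\delta<(n-2)/(n(n-1)(n+2))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $m=n+1$ and normalize. The particular shares qualify because $\delta<1/n$ and $2/(n+2)-1/n=(n-2)/(n(n+2))$.
\end{proof}

Small values of $\delta$ give counterexamples with shares as close to equal as desired.

\subsection{Number of chores}

The following two results are Propositions~3.1 and~3.2 of~\cite{AL}. Together they show that a counterexample with $n\geq2$ agents and strictly positive costs has at least $\max\{n+1,4\}$ chores. The first proof uses the familiar device of choosing a Pareto improvement closest to the given allocation; see, for example, Ebadian et al.~\cite{EPS}.

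\begin{proposition}
\label{prop:few}
Every instance with $m\leq n$, strictly positive additive costs and positive shares has a weighted PROPX and PO allocation.
\end{proposition}

\begin{proof}
Among the allocations with at most one chore per agent, let $\bX$ minimize $\sum_i c_i(X_i)$. It is weighted PROPX. Suppose it is dominated, and choose a dominating allocation $\bY$ that leaves as many chores as possible with their owners in $\bX$.

Suppose $X_i=\{e\}$ and $Y_i=\emptyset$ for some $i$, and modify $\bY$ by handing $e$ back to $i$. Agent $i$ is now as well off as in $\bX$, and the agent relieved of $e$ is strictly better off than in $\bX$. The result still dominates $\bX$, contrary to the choice of $\bY$. So all $m$ agents who hold a chore in $\bX$ hold one in $\bY$. Then $\bY$ also has at most one chore per agent, and its total cost is smaller, contrary to the choice of $\bX$.
\end{proof}

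\begin{proposition}
\label{prop:three}
Every instance with $n=2$, $m\leq3$, strictly positive additive costs and positive shares has a weighted PROPX and PO allocation.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:few} we may assume $m=3$. Relabel and rescale so that $s_2\geq1/2$ and $c_2(M)=1$. We give one chore to agent~$1$ and the other two to agent~$2$. This is weighted PROPX provided each of those two costs agent~$2$ at most $1/2$.

If some chore $e$ has $c_2(e)>1/2$, give it to agent~$1$. Agent~$2$ then pays less than $1/2$ in total. Any other allocation either gives $e$ to agent~$2$ or enlarges the bundle of agent~$1$, and so hurts one of them.

Otherwise every choice is weighted PROPX. Give agent~$1$ her cheapest chore, breaking ties toward the chore that costs agent~$2$ most. An allocation that does not hurt agent~$1$ gives her either nothing, which hurts agent~$2$, or one equally cheap chore, which helps neither agent.
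\end{proof}

\section{Conclusion}

The two incompatibility theorems of Aziz and Li follow from one argument. In our instances, weighted PROPX limits all agents but one to a single chore and keeps the heavy chore away from the remaining agent, and every allocation of that shape can be improved. The matching lower bounds on the number of chores also have short direct proofs. The hypotheses of Theorem~\ref{thm:main} force unequal shares, so this paper does not address the question, left open in~\cite{AL}, of equal shares and strictly positive costs with $m>n\geq3$.

\section*{Generative AI disclosure}

The proofs and text of this paper were produced by an AI system. No step relies on computer calculation.

\end{document}
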